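# Memory Lower Bounds for Recursive Karcher Mean Estimators: Deletions and Multiple Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive Karcher estimator stores a single $n\times n$ positive-definite matrix and is accurate on i.i.d. data. We study how much memory any algorithm needs when the order of the data is arbitrary. The inputs have finite precision and spectra in a fixed interval, and the error must be at most $\varepsilon$ times their standard deviation.

If matrices can be removed as well as added, deterministic one-pass algorithms need $n^{\Theta(\log(1/\varepsilon))}$ stored numbers. This holds for small $\varepsilon\ge e^{-\sqrt n}$ and streams of length $n^{O(\log(1/\varepsilon))}$.

If matrices are only added, we determine the memory of randomized $p$-pass algorithms up to logarithmic factors, for each fixed $p$, large $n$ and small $\varepsilon\ge n^{-O(1)}$. For $p\ge2$ the answer is a staircase. It is $\varepsilon^{-2/p}$ matrices down to $\varepsilon=n^{-p}$, stays at $n^2$ matrices down to $\varepsilon=n^{-(2^p-1)}$, and continues with explicit slopes and plateaus.

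## 1 Introduction

The mean of a sequence of vectors is cheap to maintain. The update

$$m_k=\frac{(k-1)m_{k-1}+X_k}{k}\tag{1}$$

stores one vector and a counter. Its result does not depend on the order of the data, and it can be run backwards to remove a sample.

On the space $\mathbf P_n$ of positive-definite matrices with the Fisher–Rao distance $d$, the corresponding quantities are the Karcher mean and the variance,

$$M=\arg\min_Y\frac1N\sum_{i=1}^N d^2(Y,X_i),\qquad \sigma^2=\frac1N\sum_{i=1}^N d^2(M,X_i).$$

Ho, Cheng, Salehian and Vemuri [7] replace (1) by a step along a geodesic. For i.i.d. samples they bound the mean squared error after $k$ steps by the population variance divided by $k$, as Sturm [18] did in general nonpositive curvature. They then use the update inside K-means, adding and subtracting matrices as these change clusters. The theorem does not cover this use: the data are no longer i.i.d., and curvature makes the result depend on the whole history.

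One might hope to repair this by storing a little more or by rereading the data. *We show that no deterministic add-and-subtract rule with polynomial memory has vanishing worst-case relative error, and we find the optimal trade-off between memory, accuracy and a fixed number of passes at polynomial accuracy.* Both lower bounds hold for matrices in any fixed operator-norm neighborhood of the identity.

Earlier work on barycenter estimation, such as the upper bounds of [3] and the lower bound of [10], counts samples, and we know of no published memory bounds of the present kind for the Karcher mean. The closest results concern Euclidean problems. Dagan, Kur and Shamir [4] prove quadratic one-pass bounds for linear prediction. Andoni et al. [1] prove one-pass bounds for the nonsmooth SVM objective, with a polynomial gap for optimization.

Ganguly [6] and Li, Nguyen and Woodruff [14] reduce algorithms that support deletions to linear sketches. Their reductions use extremely long streams and can fail on short ones [12]. We argue directly instead, cutting the stream into many blocks as in Hosseini, Lovett and Yaroslavtsev [8]. Our multi-pass argument follows the pattern of pointer chasing [16]. The upper bounds build on polynomial sufficient statistics [9], variance reduction [11] and surrogate objectives on manifolds [17].

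Section 2 collects background. Section 3 states the algorithms and theorems, Section 4 proves them, and Section 5 returns to K-means.

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\diamond$ for either one. Put

$$\mathbf P_n(\kappa)=\{X:\kappa^{-1}I\preceq X\preceq\kappa I\},\qquad g_X(Y)=\log(Y^{-1/2}XY^{-1/2}).$$

Then $d(X,Y)=\|g_X(Y)\|_F$. For a finite multiset $P$, let $G_P$ be the average of $g_X$ over $X\in P$. The mean $M$ is the unique zero of $G_P$. It commutes with congruence and inversion, and it lies in $\mathbf P_n(\kappa)$ when the data do [2, 13]. Moreover,

$$\|g_M(Y)\|_\diamond\le\|G_P(Y)\|_\diamond .\tag{2}$$

For the Frobenius norm, (2) follows from the 1-strong convexity of $d^2/2$, which is the "master inequality" of [7]. (The equality also asserted there fails for $n\ge2$, since it would make $\mathbf P_n$ flat.) For the operator norm, (2) follows by congruence and inversion from Yamazaki's theorem [20] that $\sum_i\log X_i\preceq0$ implies $M\preceq I$.

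For $X,Y\in\mathbf P_n(2\kappa)$ we also have

$$C^{-1}\|X-Y\|_\diamond\le\|g_X(Y)\|_\diamond\le C\|X-Y\|_\diamond,\tag{3}$$

$$\|D^jg_X(Y)[H_1,\dots,H_j]\|_\diamond\le C_j\|H_1\|_\diamond\|H_2\|\cdots\|H_j\|.\tag{4}$$

The constants depend on $\kappa$ and $j$ but not on $n$. The spectral theorem gives (3). For (4), Cauchy's formula for $z^{-1/2}$ and $\log z$ expresses each derivative through integrals of products of the $H_i$ with matrices of bounded norm.

We use Marton's transportation inequality [15] in the following form. If a random $\xi\in\{\pm1\}^D$ has entropy at least $D-b$ bits, it can be coupled with a uniform $\tilde\xi$ so that

$$\mathbb E\|\xi-\tilde\xi\|_2^2\le4\sqrt{Db}.\tag{5}$$

Our examples consist of $r\times r$ blocks indexed by the vertices $0,\dots,L$ of a path. For an *edge* $e\in\{1,\dots,L\}$, let $E_e(u)$ have $u$ in block $(e-1,e)$, $u^\top$ in block $(e,e-1)$, and zeros elsewhere. The *corner* of a matrix is its block $(0,L)$. When $(L+1)r<n$, we pad the data with an identity block. For $r\times r$ matrices, put $\langle a,b\rangle=\operatorname{tr}(a^*b)/r$ and $|a|=\langle a,a\rangle^{1/2}$.

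## 3 Algorithms and Theorems

Fix $\kappa>1$. A matrix is *admissible* if it lies in $\mathbf P_n(\kappa)$ and its entries are multiples of $2^{-w}$. A *stream* is a sequence of at most $N$ insertions of admissible matrices. A *stream with deletions* may also remove matrices that are present.

An algorithm *uses $S$ bits* if it has at most $2^S$ states between operations. Its transitions are arbitrary and may depend on the time and, if it is randomized, on free random coins. It is *$\varepsilon$-accurate* if, on every stream, its output satisfies $d(\hat M,M)\le\varepsilon\sigma$ with probability at least $2/3$. Here $M$ and $\sigma$ refer to the final multiset, assumed nonempty. Only memory is counted.

**Moment estimator.** Maintain the sums over the current data of all monomials of degree at most $D$ in the matrix entries. Output the Karcher mean of any admissible multiset having these sums.

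**Theorem 1 (Deletions).** *There are $c,C,\varepsilon_0>0$, depending only on $\kappa$, such that the following hold for $e^{-\sqrt n}\le\varepsilon\le\varepsilon_0$.*

*(a) If $w\ge C\log(n/\varepsilon)$ and $N\ge n^{C\log(1/\varepsilon)}$, every deterministic one-pass $\varepsilon$-accurate algorithm for streams with deletions uses at least $n^{c\log(1/\varepsilon)}$ bits.*

*(b) For suitable $D$, the moment estimator is $\varepsilon$-accurate and uses at most $n^{C\log(1/\varepsilon)}(w+\log N)$ bits.*

**Multi-pass estimator.** Let $P$ be the multiset of an insertion-only stream. The parameters are $q,s,\rho$. In each pass, store a fresh sample $Q$ of $s$ inputs, drawn with replacement. Let $Y_1$ be the Karcher mean of the first sample. In pass $j+1$, also accumulate the Taylor polynomial $\mathcal TG_P$ of degree $q-1$ at $Y_j$. Let $Y_{j+1}$ be a zero of

$$\hat G=G_Q+\mathcal TG_P-\mathcal TG_Q\tag{6}$$

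in the ball $\|Y-Y_j\|\le2\rho$. If there is none, stop with an arbitrary output. Otherwise output $Y_p$.

**Theorem 2 (Passes).** *Fix $\kappa>1$, $p\ge1$ and $a>0$. There are $c,C,\varepsilon_0,n_0>0$ such that the following hold for $n\ge n_0$ and $n^{-a}\le\varepsilon\le\varepsilon_0$. Put*

$$\iota_q=1+q+\dots+q^{p-1}.$$

*Let $q$ be the least positive integer with $\varepsilon^{-2/\iota_q}\le n^{2q}$, and let*

$$\mu=\max\{\varepsilon^{-2/\iota_q},\ n^{2q-2}\}.$$

*(a) If $w\ge C\log n$ and $N\ge C\mu$, every randomized $p$-pass $\varepsilon$-accurate algorithm for insertion-only streams uses at least $c\,n^2\mu$ bits.*

*(b) With suitable parameters, the multi-pass estimator is $\varepsilon$-accurate and uses at most $Cn^2\mu\,(w+\log(nN))\log n$ bits.*

When $w$ and $\log N$ are $O(\log n)$, the two bounds differ by a factor $O(\log^2n)$. For three passes, for example, the number $\mu$ of matrices to be stored is as follows.

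| Range of $1/\varepsilon$ | up to $n^3$ | $n^3$ to $n^7$ | $n^7$ to $n^{14}$ | $n^{14}$ to $n^{26}$ | $n^{26}$ to $n^{39}$ |
|---|---|---|---|---|---|
| $\mu$ | $\varepsilon^{-2/3}$ | $n^2$ | $\varepsilon^{-2/7}$ | $n^4$ | $\varepsilon^{-2/13}$ |

## 4 Proofs of the Main Theorems

Both lower bounds rest on one observation. When the data are supported on the edges of a path, the corner of the Karcher equation contains the product of all the edge labels. This remains true when the labels arrive at different times.

All hard inputs lie in $\mathbf P_n(\min\{\kappa,2\})$. Comparing $M$ with $I$ shows that they have $\sigma\le\sqrt n$.

### 4.1 The lower bound with deletions

**Lemma 1 (Corner Identity).** *Let $L=2q+1$ and $0<\tau<1$, and let $o_1,\dots,o_L$ be orthogonal matrices. Put*

$$X=I+\tau\sum_{e\ \mathrm{odd}}E_e(o_e),\qquad Y=I+\tau\sum_{e\ \mathrm{even}}E_e(o_e).$$

*The corner of $g_X(Y)$ is $\theta\,o_1\cdots o_L$, where $\theta\ge(\tau/3)^L$ depends only on $\tau$ and $L$.*

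*Proof.* Conjugation by $\operatorname{diag}(I,o_1,o_1o_2,\dots,o_1\cdots o_L)$ reduces the claim to $r=1$ and $o_e=1$. Since $Y$ fixes the first and last basis vectors, $\theta$ is also the corner of

$$\log(Y^{-1}X)=\int_0^1(I-J_t^{-1}Y)\,\frac{dt}t,\qquad J_t=(1-t)Y+tX.$$

The matrix $J_t$ is positive definite and tridiagonal with unit diagonal, so $0<\det J_t\le1$. By Cramer's rule, the corner of $J_t^{-1}$ is $-\tau^Lt^{q+1}(1-t)^q/\det J_t$. Hence

$$\theta\ge\tau^L\int_0^1t^q(1-t)^q\,dt\ge\tfrac12\left(\tfrac3{16}\right)^q\tau^L\ge(\tau/3)^L.\qquad\square$$

The next lemma finds, inside large sets, a difference that points along a row of a Hadamard matrix.

**Lemma 2.** *Let $h_\beta$ be the rows of an $m\times m$ Hadamard matrix, and let $J=24m$. Let $B_1,\dots,B_J\subset\{\pm1\}^m$ have density at least $2^{-S}$, where $S\le m/4096$. Then there are $\beta$ and $x_j^+,x_j^-\in B_j$ such that $\lambda=\frac12\sum_j(x_j^+-x_j^-)$ is nonzero and*

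$$\lambda\cdot h_\beta\ge\tfrac12\|\lambda\|_1.$$

*Proof.* Put $f_\beta(x)=\operatorname{sign}(x\cdot h_\beta)$, with $\operatorname{sign}0=0$. Under the uniform measure these functions have mean zero. They are also orthogonal. Indeed, two distinct rows agree in exactly half of the coordinates, so $f_\beta f_{\beta'}=\operatorname{sign}(\xi^2-\xi'^2)$ with $\xi,\xi'$ i.i.d.

For uniform $\tilde x$ we have $\mathbb E[\tilde xf_\beta(\tilde x)]=bh_\beta$, where $b=m^{-1}\mathbb E|\sum_i\tilde x_i|$. Khintchine's inequality gives $\|bh_\beta\|_2^2\ge1/3$.

Let $x_j$ be uniform on $B_j$, coupled with a uniform $\tilde x_j$ as in (5). Put $e_{j\beta}=\mathbb E[(x_j-\tilde x_j)f_\beta(\tilde x_j)]$. Bessel's inequality, applied in each coordinate, gives

$$\sum_\beta\|e_{j\beta}\|_2^2\le4\sqrt{mS}\le m/16.$$

We may therefore fix $\beta$ with $\sum_j\|e_{j\beta}\|_2^2\le J/16$.

Draw $x_j^\pm$ as the first component of the $j$-th coupling, reweighted by the density $1\pm f_\beta(\tilde x_j)$. Make all these draws independently. Then $\mathbb E\lambda=Jbh_\beta+\sum_je_{j\beta}$, and the total variance of $\lambda$ is at most $Jm/2$. Thus

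$$\mathbb E\|\lambda-Jbh_\beta\|_2^2\le\frac{J^2}{16}+\frac{J^2}{48}\le\frac14\|Jbh_\beta\|_2^2 .$$

Some outcome $\lambda$ is therefore nonzero and makes an angle of at most $\pi/6$ with $h_\beta$. Since $\|\lambda\|_1\le\sqrt m\|\lambda\|_2$, the claim follows. $\square$

*Proof of Theorem 1(a).* Let $\tau=\tau(\kappa)$ be a small power of two. Put $q=\lfloor c_0\log(1/\varepsilon)\rfloor$ and $L=2q+1$, where $c_0\le1/8$ is a small constant. Let $r=2^k$ be the largest power of two with $(L+1)r\le n$. Then $r\ge n/(4q+4)\ge\sqrt n$. Put $m=r^q$.

Index the coordinates of $\mathbb R^r$ by $z\in\mathbb F_2^k$. Let $D_a$ be multiplication by $(-1)^{a\cdot z}$ and $R_b$ translation by $b$, so that $D_aR_bD_a=(-1)^{a\cdot b}R_b$. For $\alpha,\beta\in(\mathbb F_2^k)^q$, define matrices as in Lemma 1:

- $X_\alpha^\pm$ has odd labels $\pm D_{\alpha_1},\ D_{\alpha_1}D_{\alpha_2},\dots,\ D_{\alpha_{q-1}}D_{\alpha_q},\ D_{\alpha_q}$;
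- $Y_\beta$ has even labels $R_{\beta_1},\dots,R_{\beta_q}$.

The corner of $g_{X^\pm_\alpha}(Y_\beta)$ is then

$$\pm\theta\,h_\beta(\alpha)\,R_{\beta_1}\cdots R_{\beta_q},\qquad h_\beta(\alpha)=(-1)^{\sum_l\alpha_l\cdot\beta_l}.\tag{7}$$

Suppose the algorithm uses $S\le m/4096$ bits. A vector $x\in\{\pm1\}^m$ encodes the block of insertions $(X_\alpha^{x_\alpha})_\alpha$. Successively choose $B_j$ to be a largest set of blocks that take the state reached after $j-1$ blocks to one common state. Each $B_j$ has density at least $2^{-S}$.

Apply Lemma 2. The streams $(x_j^+)_j$ and $(x_j^-)_j$ lead to the same state. Continue both by deleting their common sub-multiset, in the same order. The first stream retains the multiset $Q$ with $|\lambda_\alpha|$ copies of $X_\alpha^{\operatorname{sign}\lambda_\alpha}$ for each $\alpha$. The second retains the multiset $Q'$ with the opposite signs.

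Put $Y=Y_\beta$. Finish both streams with $\|\lambda\|_1$ copies of $Y^{1/2}\exp(-G_Q(Y))Y^{1/2}$, rounded to $w$ bits. This matrix is within $O(\tau)$ of $I$ in operator norm, so it is admissible. Both streams have length $48m^2$.

Call the final multisets $P,P'$ and their means $M,M'$. Without rounding $G_P(Y)$ would vanish, and with it $\|G_P(Y)\|_F\le\varepsilon$. By (2), $d(Y,M)\le\varepsilon$. The two outputs coincide, so $d(M,M')\le2\varepsilon\sqrt n$. Now (3) and (4) give $\|G_{P'}(Y)\|_F\le C\varepsilon\sqrt n$.

On the other hand, $G_P-G_{P'}=\frac12(G_Q-G_{Q'})$. By (7), its corner at $Y$ has Frobenius norm

$$\theta\sqrt r\,\frac{\lambda\cdot h_\beta}{\|\lambda\|_1}\ge\frac{\theta\sqrt r}2.$$

Consequently $(\tau/3)^{2q+1}\le C\varepsilon\sqrt{q+1}$, which is false when $c_0$ and then $\varepsilon_0$ are small enough. Hence $S>n^{q/2}/4096\ge n^{c\log(1/\varepsilon)}$. $\square$

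### 4.2 A matrix product that is hard in $p$ passes

In this subsection and the next, $p$ and $q$ are arbitrary fixed positive integers, and constants may depend on them.

Let $r$ be a power of 4, let $1\le h\le r^2$, and put $m=h^q$. Choose signed permutation matrices $v_1,\dots,v_h$ that are orthonormal for $\langle\cdot,\cdot\rangle$. The $r^2$ matrices $D_aR_b$ provide them.

Take the complete $q$-ary tree with leaves at level $0$ and root at level $p$. It has $\iota=\iota_q$ internal nodes, and we write $\nu$ for its total number of nodes. The children of $x$ are $x1,\dots,xq$.

Each leaf carries an $r\times r$ matrix $u_x$. Each internal node carries $r\times r$ matrices $u_{x,k}$ for $k\in[h]^q$. All entries are independent and uniform in $\{\pm r^{-1/2}\}$. Define $T_x=u_x$ at the leaves and

$$T_x=m^{-1/2}\sum_k u_{x,k}\,T_{x1}v_{k_1}T_{x2}v_{k_2}\cdots T_{xq}v_{k_q}\tag{8}$$

at the internal nodes. Let $T$ be the value at the root.

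Write (8) as $T_x=U_xW_x$. Here $U_x$ places the $u_{x,k}$ side by side, and $W_x=W(T_{x1},\dots,T_{xq})$, where $W(b_1,\dots,b_q)$ stacks the matrices $m^{-1/2}b_1v_{k_1}\cdots b_qv_{k_q}$ vertically. At a leaf, put $U_x=u_x$ and $W_x=I$.

**Lemma 3.** *As $r\to\infty$, uniformly in $h$, we have $|T|\to1$ in probability. With probability tending to one, every node satisfies $\|T_x\|,\|W_x\|\le C$, and every internal node satisfies*

$$\langle\psi,U_xW(b_1,\dots,b_q)\rangle\le C\|\psi\|\,|b_l|\prod_{i\ne l}\|b_i\|\quad\text{for all }l,\psi,b_1,\dots,b_q.\tag{9}$$

*Proof.* For a fixed matrix $B$, independence of the rows of $U_x$ gives

$$\mathbb E\|U_xB\|_F^2=\|B\|_F^2,\qquad \mathbb E\|U_xB\|_F^4\le(1+2/r)\|B\|_F^4.$$

Next, $\|W_xB\|_F=\|T_{x1}B'\|_F$, where $B'$ places the matrices $m^{-1/2}v_{k_1}T_{x2}\cdots v_{k_q}B$ side by side. Since the $v_i$ are orthogonal matrices, the factors $T_{x2},T_{x3},\dots$ can be removed in the same way. Induction over the tree gives $\mathbb E|T|^2=1$ and $\mathbb E|T|^4\le(1+2/r)^\nu$. This proves the first claim.

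The unit ball of a $D$-dimensional normed space has a $\frac12$-net of size at most $5^D$. Restricting a multilinear form to such nets loses at most a factor 2 per argument. Hoeffding's inequality therefore gives, for fixed $W$ with $r$ columns,

$$\Pr\big(\|U_xW\|>12\|W\|\big)\le25^re^{-9r/2}\le e^{-r}.\tag{10}$$

As $\|W_x\|\le\prod_l\|T_{xl}\|$, the operator norm bounds follow.

For (9), fix arguments in the respective unit balls. The left side is a sum of independent signs whose squared coefficients add up to $r^{-3}\|\psi W^\top\|_F^2\le r^{-2}$. It exceeds $t$ with probability at most $e^{-t^2r^2/2}$. A union bound over $q\,5^{(q+1)r^2}$ tuples of net points finishes the proof. $\square$

Let $\mathbf U_j$ be the collection of the $U_x$ at level $j$.

**Proposition 1.** *There are $\delta,r_0>0$ with the following property. Suppose $r\ge r_0$, and an algorithm using $S\le\delta mr^2$ bits reads $\mathbf U_p,\mathbf U_{p-1},\dots,\mathbf U_0$ in this order $p$ times. Then its output $\hat T$ satisfies $\Pr(|\hat T-T|\le\frac12)\le0.6$.*

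*Proof.* Otherwise there is a sequence of counterexamples with $r\to\infty$ and $S/(mr^2)\to0$. By fixing the coins we may take them to be deterministic. We construct a nearby input whose root matrices are independent of the output.

*The coupling.* For $j\ge1$, let $\Gamma_j$ list the states at the ends of all levels read so far, up to the moment when $\mathbf U_j$ has been read in pass $j$. Let $\Gamma_0$ be empty. Each $\Gamma_j$ has at most $p(p+1)S$ bits. The inputs producing a given value of $\Gamma_j$ form a product set, so $\mathbf U_0,\dots,\mathbf U_p$ are independent given $\Gamma_j$.

Put $\tilde{\mathbf U}_0=\mathbf U_0$. For $j\ge1$, apply (5) to the law of $\mathbf U_j$ given $\Gamma_j$. This produces $\tilde{\mathbf U}_j$ from $\Gamma_j$, $\mathbf U_j$ and fresh randomness $\xi_j$. With $\Delta_x=U_x-\tilde U_x$, Jensen's inequality gives

$$\frac{\mathbb E\|\Delta_x\|_F^2}{mr}\le C\sqrt{\frac S{mr^2}}\to0.\tag{11}$$

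By conditional independence, $\tilde{\mathbf U}_j$ is uniform and independent of

$$\mathcal F_j=\big(\Gamma_j,\ (\mathbf U_i,\xi_i)_{i\ne j}\big).$$

The data $\mathcal F_j$ determine $\tilde{\mathbf U}_i$ for $i<j$. For $j<p$ they also determine $\Gamma_{j+1}$, because $\mathbf U_j$ is not read between the two moments in question. Hence they determine $\Delta_x$ at level $j+1$. For the same reason, $\mathcal F_p$ determines $\hat T$.

In particular, $(\tilde{\mathbf U}_j)_j$ has the law of the original input. Define $\tilde T_x$ and $\tilde W_x$ from it. Lemma 3 applies to both inputs.

*The two products are close.* Let $x$ be at level $j\ge1$, and condition on $\mathcal F_{j-1}$. Put $\Sigma_l=\tilde W_{xl}^\top\tilde W_{xl}$. The matrices $\tilde T_{xl}$ are conditionally independent, and

$$\mathbb E[\tilde T_{xl}B\tilde T_{xl}^\top\mid\mathcal F_{j-1}]=r^{-1}\operatorname{tr}(\Sigma_lB)\,I$$

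for every fixed $B$. Applying this for $l=q,q-1,\dots,1$ gives

$$\mathbb E[\tilde W_x\tilde W_x^\top\mid\mathcal F_{j-1}]=m^{-1}K_1\otimes\dots\otimes K_q\otimes I,\qquad (K_l)_{ab}=r^{-1}\operatorname{tr}(\Sigma_lv_av_b^\top).$$

Orthonormality of the $v_a$ gives $0\preceq K_l\preceq\|\Sigma_l\|I$. Therefore

$$\mathbb E\big[|\Delta_x\tilde W_x|^2\mid\mathcal F_{j-1}\big]\le\frac{\|\Delta_x\|_F^2}{mr}\prod_l\|\tilde W_{xl}\|^2.$$

By (11) and Lemma 3, $|\Delta_x\tilde W_x|\to0$ in probability.

Put $\psi_x=T_x-\tilde T_x=U_x(W_x-\tilde W_x)+\Delta_x\tilde W_x$. Take the inner product with $\psi_x$, and change the arguments of $W$ one at a time. By (9) and the operator norm bounds, with probability tending to one,

$$|\psi_x|^2\le C\sum_l|\psi_{xl}|+C|\Delta_x\tilde W_x|.$$

Since $\psi_x=0$ at the leaves, induction gives $|T-\tilde T|\to0$ in probability.

*Conclusion.* Given $\mathcal F_p$, the output $\hat T$ is fixed and $\tilde T$ has the same law as $-\tilde T$. Since $|\hat T-\tilde T|+|\hat T+\tilde T|\ge2|\tilde T|$, we have $|\hat T-\tilde T|\ge|\tilde T|$ with probability at least $\frac12$. As $|\tilde T|\to1$, it follows that $\limsup\Pr(|\hat T-T|\le\frac12)\le\frac12$, a contradiction. $\square$

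### 4.3 The product inside a Karcher mean

Assign the edges of a path to the nodes in the order of the factors in (8). The *interval* of a leaf $x$ is one edge $e_0(x)$. The interval of an internal node $x$ is

$$e_0(x),\ \text{interval of }x1,\ e_1(x),\ \dots,\ \text{interval of }xq,\ e_q(x).$$

Let $L$ be the length of the root's interval.

For an internal node $x$, an index $k\in[h]^q$ and signs $s\in\{\pm1\}^q$, put

$$A_{x,k,s}=E_{e_0(x)}(s_1\cdots s_q\,u_{x,k})+\sum_{l=1}^qE_{e_l(x)}(s_lv_{k_l}).$$

For a leaf, take $2^qm$ copies of $E_{e_0(x)}(u_x)$. In these definitions, replace by zero any $u$ with $\|u\|>12$, and let $T^\circ$ be the value of $T$ after this replacement. The estimate (10) also bounds $\Pr(\|u\|>12)$, so $T^\circ=T$ with probability at least $1-\nu r^{2q}e^{-r}$.

This gives $\nu2^qm$ matrices $A_i$. No two edges of one node are adjacent, so $\|A_i\|\le12$. The data are $X_i=I+\tau A_i$.

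**Proposition 2.** *There is $c_*\ne0$, depending only on $p$ and $q$, such that for $0<\tau\le1/1200$ the corner $F(\tau)$ of $M^{-1}$ satisfies*

$$\mathbb E\left|\frac{m^{\iota/2}}{c_*\tau^L}F(\tau)-T^\circ\right|^2\le C\tau^2.$$

The signal has size $m^{-\iota/2}$ while $\tau$ is a constant, so the higher-order terms must be shown to carry the same small factor.

*Proof. Analytic continuation.* Let $\tau_0=1/600$. Allow complex $|\tau|\le\tau_0$ and complex weights with $\sum\omega_i=1$ and $\sum|\omega_i|\le2$. Consider

$$\sum_i\omega_i\log\big((I+Z)(I+\tau A_i)\big)=0,\qquad\|Z\|\le\tfrac1{10}.\tag{12}$$

With $f(V)=\log(I+V)-V$, this says that $Z$ is a fixed point of

$$Z\mapsto-\sum_i\omega_i\big[\tau(I+Z)A_i+f(Z+\tau(I+Z)A_i)\big].$$

The arguments of $f$ have norm at most $0.122$. On that ball $\|f\|\le0.009$, and $f$ is $0.14$-Lipschitz. So the map preserves the ball $\|Z\|\le\frac1{10}$ and is a $\frac13$-contraction.

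Hence (12) has a unique solution, and it is holomorphic in $\tau$ and the weights. For real $\tau$ and uniform weights it equals $M^{-1}-I$, because $\log(M^{-1}X)=M^{-1/2}g_X(M)M^{1/2}$. This extends $F$ to complex $\tau$.

*The leading term.* Use uniform weights and write $Z=\sum_{j\ge1}\tau^jZ_j$. The fixed-point iteration shows that $Z_j$ has block bandwidth at most $j$, so $F$ vanishes to order at least $L$.

On series with this bandwidth property, summing the $j$-th block superdiagonals of the $j$-th coefficients is an algebra homomorphism. The image $Z^+$ of $Z$ therefore solves

$$\sum_i\log\big((I+Z^+)(I+A_i^+)\big)=0,\tag{13}$$

where $A_i^+$ is the upper triangular part of $A_i$. This equation has only one strictly upper block triangular solution, since it determines the superdiagonals successively.

We look for a solution with one block $z_x$ for each node, placed at the pair of endpoints of its interval. No interval begins where another ends, so $(Z^+)^2=0$. Also $(A_i^+)^2=0$. Only alternating words therefore survive in the logarithm.

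For a leaf the logarithm is $Z^++A_i^+$. For $A_{x,k,s}$, the terms other than $Z^+$ are multiples of those consecutive pieces of

$$(s_1\cdots s_qu_{x,k})\,z_{x1}\,(s_1v_{k_1})\cdots z_{xq}\,(s_qv_{k_q})$$

that contain a parenthesized factor. Averaging over $s$ kills every such piece except the whole product.

The coefficient $\gamma$ of the whole product is that of the word $A(ZA)^q$ in $\log(I+Z+A+ZA)$. Each pair $ZA$ comes from one factor or from two, so

$$\gamma=\sum_{j=0}^q\binom qj\frac{(-1)^{q+j}}{q+j+1}=(-1)^q\int_0^1t^q(1-t)^q\,dt\ne0.$$

Thus (13) is solved by $z_x=-u_x/\nu$ at the leaves and

$$z_x=-\frac\gamma{\nu m}\sum_ku_{x,k}z_{x1}v_{k_1}\cdots z_{xq}v_{k_q}$$

at the internal nodes. Comparing with (8), the coefficient of $\tau^L$ in $F$ is $c_*m^{-\iota/2}T^\circ$, where $c_*=(-1/\nu)^\nu\gamma^\iota$.

*The remainder.* We claim that

$$(\mathbb E|F(\tau)|^2)^{1/2}\le8^\iota m^{-\iota/2}\qquad\text{for all complex }|\tau|\le\tau_0.\tag{14}$$

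Fix an internal node $x$. Negating all its matrices $u_{x,k}$ amounts to conjugating the data by the block diagonal sign matrix that changes sign across $e_0(x)$. This preserves the law of the input and negates $F$. So $F$ has mean zero in the variables of each internal node.

It follows that every nonzero term in the orthogonal (Hoeffding) decomposition of $F$ involves at least one variable from each internal node. As in the Efron–Stein inequality [5], this gives

$$\mathbb E|F|^2\le\sum_{(k_x)}\mathbb E\Big|\prod_x(\mathrm{Id}-\mathbb E_{x,k_x})F\Big|^2.\tag{15}$$

Here the sum runs over the $m^\iota$ choices of one index per internal node, and $\mathbb E_{x,k}$ integrates out $u_{x,k}$.

Each expression inside the norm is an average of mixed differences, in which every $u_{x,k_x}$ is either kept or replaced by an independent copy. Interpolate by multiplying the weights of the $2^q$ old matrices by $1-\zeta_x$ and giving the remaining weight to their replacements. If all $|\zeta_x|\le m/2$, the total absolute weight is at most 2. On this polydisc $F$ is therefore holomorphic and bounded by 1.

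The mixed difference is the sum of the Taylor coefficients in $\zeta$ whose exponents are all positive. For $m\ge4$, Cauchy's estimate bounds it by $(\sum_{j\ge1}(2/m)^j)^\iota\le(4/m)^\iota$. For $m<4$ it is trivially at most $2^\iota$. In both cases it is at most $(8/m)^\iota$, and (15) gives (14).

Finally, apply Cauchy's estimate to the $L^2$-valued function $F(\tau)$. For $\tau\le\tau_0/2$, its terms of order above $L$ have total norm at most $2\cdot8^\iota m^{-\iota/2}(\tau/\tau_0)^{L+1}$. $\square$

*Proof of Theorem 2(a).* Fix any $q$. Let $r$ be the largest power of 4 with $(L+1)r\le n$. Choose a constant power of two $\tau$ so small that the data lie in $\mathbf P_n(\min\{\kappa,2\})$ and the error in Proposition 2 is at most $\frac14$ with probability at least $0.99$. Present the data level by level, starting from the root.

Run an $\varepsilon$-accurate algorithm, and replace its output by a nearest point $\hat M$ of $\mathbf P_n(2)$. This at most doubles the error. On success, (3) gives $\|\hat M^{-1}-M^{-1}\|_F\le C\varepsilon\sqrt n$.

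Let $\hat T$ be the corner of $\hat M^{-1}$ multiplied by $m^{\iota/2}/(c_*\tau^L)$. For large $n$, with probability at least $\frac23-0.02>0.6$,

$$|\hat T-T|\le\tfrac14+C\varepsilon m^{\iota/2}.$$

Take the largest $h\le r^2$ for which the last term is at most $\frac14$. Proposition 1 then gives

$$S>\delta mr^2\ge c\,n^2\min\{n^{2q},\varepsilon^{-2/\iota_q}\}.\tag{16}$$

For the $q$ of the theorem, this minimum is $\varepsilon^{-2/\iota_q}$. If $q\ge2$, apply (16) also to $q-1$. By the minimality of $q$, the minimum is then $n^{2q-2}$. Both streams have length $O(\mu)$. Since $q\le\lceil a\rceil$, the constants are uniform. $\square$

### 4.4 The upper bounds

*Proof of Theorem 1(b).* The function $\log t/(t-1)$ is analytic near $[\kappa^{-2},\kappa^2]$. So there is a polynomial $\pi$ of degree at most $D=O(\log(1/\eta))$, with $D\ge2$, such that $|\pi(t)-\log t|\le\eta|t-1|$ on this interval.

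Let $P$ be the true multiset, with mean $M$, and let $P'$ be the one chosen by the estimator. They give the same averages to $\pi(M^{-1/2}XM^{-1/2})$ and to $\|X-M\|_F^2$. By (3), the latter average is at most $C\sigma^2$. Hence

$$\|G_{P'}(M)\|_F=\|G_{P'}(M)-G_P(M)\|_F\le C\eta\sigma.$$

Take $\eta=\varepsilon/C$ and apply (2). There are at most $(n^2+1)^D$ sums, and each is stored exactly in $O(Dw+\log N)$ bits. $\square$

*Proof of Theorem 2(b).* Choose a small constant $\rho$ and then a large constant $A$. Put

$$\eta=\min\{\rho,\varepsilon^{1/\iota_q}\},\qquad s=\lceil A^2\eta^{-2}\log n\rceil,\qquad\delta_1=\eta,\quad\delta_{j+1}=\eta\delta_j^q.$$

Then $\delta_p=\eta^{\iota_q}\le\varepsilon$. We show that, with probability at least $2/3$,

$$\|Y_j-M\|\le\delta_j,\qquad\|Y_j-M\|_F\le\delta_j\sigma\qquad(j\le p).\tag{17}$$

By (3) this gives accuracy $C\varepsilon$. Shrinking $\eta$ by a constant factor gives accuracy $\varepsilon$.

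Suppose $\xi(X)$ is symmetric, $\|\xi\|\le b_1$, and $\|\xi\|_F^2$ has average at most $b_2^2$ over $P$. The matrix Hoeffding inequality [19] bounds the probability that the sample average deviates by $t$ in operator norm by $2n\exp(-st^2/32b_1^2)$. Combine it with Chebyshev's inequality. Except with probability $1/(6p)$, the deviation is at most $Cb_1\eta/A$ in operator norm and $Cb_2\eta/A$ in Frobenius norm.

We use this twice per pass. First take $\xi=g_X(M)$. By (2) and (3), the sample's mean $M_Q$ is within $\eta/2$ of $M$ in operator norm and within $\eta\sigma/2$ in Frobenius norm. This gives (17) for $j=1$.

Now assume (17) for $j$, and take $\xi=g_X(M)-\mathcal Tg_X(M)$. By (4) we may use $b_1=C\delta_j^q$ and $b_2=C\delta_j^q\sigma$. Since $G_P(M)=0$, the deviation is exactly $\hat G(M)$. Thus

$$\|\hat G(M)\|\le C\delta_{j+1}/A,\qquad\|\hat G(M)\|_F\le C\delta_{j+1}\sigma/A.$$

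Put $\Lambda=DG_Q(M_Q)$ if $q=1$, and $\Lambda=DG_P(M)$ if $q\ge2$. Linearizing (2) and (3) at the relevant mean shows that $\Lambda^{-1}$ is bounded in both norms. On the ball $\|Y-Y_j\|\le2\rho$, (4) gives $D\hat G=\Lambda+O(\rho)$ in both norms. Indeed, $D\hat G=DG_Q$ if $q=1$, and $D\hat G(Y_j)=DG_P(Y_j)$ otherwise.

For small $\rho$, the map $Y\mapsto Y-\Lambda^{-1}\hat G(Y)$ is therefore $\frac14$-Lipschitz on this ball in both norms. For large $A$ it preserves the smaller ball $\|Y-M\|\le\rho$. So $Y_{j+1}$ exists, is unique, and satisfies

$$\|Y_{j+1}-M\|_\diamond\le2\|\Lambda^{-1}\hat G(M)\|_\diamond.$$

This proves (17) for $j+1$ with a factor 2 to spare.

The algorithm stores $O(sn^2+n^{2q})=O(n^2\mu\log n)$ numbers. If all inputs are equal, it can detect this in the first pass and return that matrix. Otherwise $\sigma\ge c2^{-w}N^{-1/2}$. Keep $Y_j$ and the Taylor coefficients to $C(w+\log(nN))$ bits. Rounding then changes $Y_j$, $\hat G$ and $D\hat G$ by less than any prescribed constant multiple of $\delta_p\min\{1,\sigma\}$, and the slack above absorbs this. $\square$

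## 5 Application to K-means Clustering

The K-means implementation of [7] keeps one matrix per cluster and updates it deterministically whenever a sample enters or leaves. Theorem 1 limits every replacement for this routine.

Fix $b\ge1$, and suppose a deterministic routine keeps at most $n^b$ bits per cluster and does not reread the cluster's members. Apply Theorem 1(a) with $\varepsilon=e^{-C'b}$, where $C'=C'(\kappa)$ is large. For all large $n$, there is a sequence of $n^{O(b)}$ additions and removals after which the routine's error exceeds $e^{-C'b}\sigma$. This relative error does not decrease with $n$. The statement concerns worst-case sequences, and we do not claim that Lloyd's iterations generate them.

If the routine instead recomputes a center by rereading its cluster $p$ times, Theorem 2 applies. In the range $\varepsilon\ge n^{-p}$, storing about $\varepsilon^{-2/p}$ matrices is then necessary and sufficient, up to logarithmic factors.

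## 6 Conclusions

A single matrix of memory suffices for the geometric law of large numbers, but this economy does not survive arbitrary orderings or deletions, even on well-conditioned data. In the ranges stated in Section 3, deterministic maintenance under deletions costs $n^{\Theta(\log(1/\varepsilon))}$ stored numbers, and a random sample combined with a Taylor polynomial is optimal, up to logarithms, for every fixed number of passes. We leave open the constant in the exponent of Theorem 1, the logarithmic gap in Theorem 2, and the trade-off when $p$ or $\kappa$ grows with $n$.
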